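# Memory Sets the Exponent in the Curse of Dimensionality for Finite-Action Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bray (2022) argued that Rust's (1997b) algorithm breaks the curse of dimensionality only for nearly memoryless dynamic programs. I find what memory costs the best randomized algorithm. Fix $k$ actions, utilities in $[0,1]$, and any conditional density for the shocks. Let $m$ be the number of consecutive decisions that the state can reliably record through these shocks. In the worst case over utility functions and laws of motion, valuing one state requires inspecting $k^m$ states, and this many suffice. The two bounds agree up to polynomial factors in $k$, the horizon, and the inverse accuracy, and up to a polynomial change in the reliability at which $m$ is measured. A single algorithm that only simulates and evaluates the model comes arbitrarily close to this exponent. When $d$ state variables receive independent shocks from a fixed positive continuous density with Shannon capacity $C_1>0$ and dispersion $\sigma^2$, the logarithm of the cost is $C_1d-(1+o(1))\sigma\sqrt{d\log d}$. This formula assumes a fixed $k$, a horizon of at least $3C_1d$, and a horizon and inverse accuracy that are polynomial in $d$.

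*Keywords*: Markov decision process; dynamic program; curse of dimensionality; channel capacity; multilevel Monte Carlo.

## 1 Introduction

Rust (1997b) showed that value iteration on a random grid can solve some dynamic programs at a cost that is polynomial in the dimension, the horizon, and the inverse accuracy. His method fails when the transition density has spikes that the grid misses, which he called the needle in the haystack problem (Rust, 1997a). Bray (2022) traced this limitation to information. He viewed the $d$ state variables as communication channels between consecutive periods, and he showed that Rust's bound on the density leaves these channels only $O(\log d)$ bits in total.

Bray's observation concerns one algorithm, and it concerns only the boundary of polynomial time. It does not say whether another algorithm could handle more information, or what a given amount of information costs.

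I answer both questions for every shock density, in the worst case over utility functions and laws of motion. With $k$ actions, the number of states that the best algorithm must inspect is essentially $k^m$, where $m$ is the number of decisions that the state can record before noise or discounting erases the record. The upper and lower bounds measure $m$ at different reliability levels, but neither multiplies $m$ by a constant. This makes them precise enough to identify the base of the exponential in the curse of dimensionality. With independent shocks whose log densities are bounded, and with a long horizon, each state variable multiplies the cost, to first order, by the exponential of its Shannon capacity. For identical shocks I also find the second-order term.

Earlier work offers two ways around the deterministic lower bound of Chow and Tsitsiklis (1989). Random grids tolerate long horizons but need bounded densities (Rust, 1997b; Belomestny et al., 2024). Simulation trees tolerate any transition law, but their cost bounds grow exponentially with the horizon (Kearns et al., 2002; Beck et al., 2023). The closest results are those of Belomestny (2026a,b), who combined trees with stored tables and counted simulator calls. For Lipschitz rewards and Wasserstein-nonexpansive transitions, he determined the logarithm of the cost up to a constant factor. At a fixed dimension and discount factor, he also found exact accuracy exponents for transitions that consist of a moving atom and a smooth remainder. My bounds use density evaluations as well as simulation. They require no smoothness, they apply to each shock density separately, and they can determine the constant in the exponent as $d$ grows.

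Information is also known to govern the sample size of one-step sampling problems (Han and Verdú, 1993; Chatterjee and Diaconis, 2018). Those results do not give a lower bound here, because a single expectation can be simulated cheaply in any dimension. The cost studied below comes from optimizing over many periods.

## 2 Setup

I use the following conventions:

- Logarithms are natural, and $y_+\equiv\max(y,0)$.
- Sets and functions are Borel. An integral with no stated domain is a Lebesgue integral over $[0,1]^d$.
- The maximum of an empty list of densities is zero, and $0/0\equiv0$.
- The constant in an exponent written $O(1)$ is absolute.

A dynamic program has state space $[0,1]^d$, a set of $k\geq2$ actions, and discount factor $\beta\in(0,1)$. Its *horizon* is $H\equiv1/(1-\beta)$. Action $a$ in state $s$ pays utility $u_a(s)\in[0,1]$. The *law of motion* then produces a post-decision state $f_a(s)$ in a Borel set $X$, and the *shock law* $w$ turns it into next period's state, which has density

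$$p_a(t|s)\equiv w(t|f_a(s)).$$

This form restricts nothing, since any transition density is its own shock law when $f_a(s)=(s,a)$. The value function $V$ is the bounded solution of

$$V(s)=\max_aQ_a(s),\qquad Q_a(s)\equiv u_a(s)+\beta\int V(t)p_a(t|s)\,dt,$$

and it takes values in $[0,H]$. The task is to estimate $V(s_0)$ at a given state $s_0$ to within $\epsilon\in(0,1/40]$. I write $Z\equiv kH/\epsilon$.

The next two definitions depend on the shock law, but not on $u$ or $f$.

**Definition 1.** *The* recognition probability *for $n$ post-decision states is*

$$\theta(n)\equiv\sup_{x_1,\dots,x_n\in X}\frac1n\int\max_{i\leq n}w(t|x_i)\,dt.$$

**Definition 2.** *The* memory *at reliability $\delta\in(0,1]$ is*

$$m(\delta)\equiv\max\Big\{m\geq0:\prod_{j=1}^m\beta\theta(k^j)\geq\delta\Big\}.$$

Suppose one of $n$ well-chosen post-decision states is picked at random. Then $\theta(n)$ is the best chance of identifying it from the next state. A state that records $j$ decisions must distinguish $k^j$ histories. So the product in Definition 2 can be read as the discounted probability that a running record of decisions survives $m$ periods.

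Discounting alone gives

$$m(\delta)\leq H\log(1/\delta).\tag{1}$$

Rust's assumption $w\leq M$ gives $\theta(n)\leq M/n$, and hence $k^{m(\delta)}\leq M/\delta$. The two known routes to tractability are therefore both cases of short memory.

## 3 Measuring the Curse of Dimensionality

To *inspect* a state $s$ is to learn $u_a(s)$ and $f_a(s)$ for all $a$. The number of inspections is the counterpart of the number of points in Rust's grid.

**Definition 3.** *The* complexity $N$ *is the least $n$ for which some randomized algorithm inspects at most $n$ states and, for every $u$ and $f$, estimates $V(s_0)$ within $\epsilon$ with probability at least $3/4$. The algorithm knows $w$, and it may choose any states adaptively.*

**Proposition 1.** *There is an absolute constant $c$ such that, for every $d$, $w$, $k$, $\beta$, $s_0$, and $\epsilon\leq1/40$,*

$$Z^{-c}\,k^{m(10\epsilon)}\;\leq\;N\;\leq\;Z^{c}\,k^{m((\epsilon/H)^{36})}.$$

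*The lower bound holds for a single law of motion that is disclosed to the algorithm. If $X=[0,1]^d$ and every $\log w(\cdot|x)$ is $\Lambda$-Lipschitz, with $\Lambda\geq1$, then it also holds when $u$ and $f$ are required to be $\Lambda\sqrt d\,Z^c$-Lipschitz.*

For the lower bound, I build a law of motion that writes the history of actions into an error-correcting code. A reward could then lie at the end of any of roughly $k^m$ histories, and the algorithm has to look for it.

For the upper bound, I use the fact that a code that cannot be enlarged must overlap every transition density. Draws from such a code form a random grid that captures part of every transition, and a simulation tree follows the rest. The algorithm uses a sequence of increasingly large grids. The deeper a branch of the tree goes, the larger the grids it may use. Large grids are needed only with small probability, so their points can be valued crudely, with shallow trees. Every grid then fits within the same budget, which is why no constant multiplies $m$.

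That algorithm is tailored to $w$. The next one is not.

**Definition 4.** *A* black-box *algorithm is given only $d$, $k$, $\beta$, $\epsilon$, and $s_0$. With one call, it can evaluate $u_a(s)$, evaluate $p_a(t|s)$, or draw from $p_a(\cdot|s)$.*

**Proposition 2.** *There are a black-box algorithm and an absolute constant $c$ with the following property. On any dynamic program with any shock law, with probability at least $3/4$, the algorithm estimates $V(s_0)$ within $\epsilon$ using at most $Z^ck^{\ell}$ draws and utility evaluations and at most $Z^ck^{2\ell}$ density evaluations and arithmetic operations, where*

$$\ell\equiv\inf_{0<\gamma\leq1}(1+\gamma)\,m\big((\epsilon/H)^{36/\gamma}\big).$$

The lower bound of Proposition 1 hides only the utility function, so it also bounds the utility evaluations of black-box algorithms. The next result shows that the factor of two in the second exponent cannot be reduced in general.

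**Proposition 3.** *Let $b$ be a positive integer, $k=2$, $H=4b$, and $s_0=0$. Consider the dynamic programs that have at most $(b+3)2^b$ distinct transition densities. Any black-box algorithm that, on each of them, estimates $V(s_0)$ within $\epsilon$ in at most $q$ calls with probability at least $3/4$ has $q\geq4^b/18$.*

Viewed as its own shock law, each of these programs has $\theta(n)\leq(b+3)2^b/n$, and thus $k^{m(\delta)}\leq H2^b/\delta$. So $q$ is at least $k^{2m(\delta)}$ divided by a polynomial in $H/\delta$.

These results have three limits. First, the lower bounds concern the worst case, and a particular law of motion may be much easier. Second, the polynomial factors are large, so I make no claim about practical speed. Third, the two reliability levels in Proposition 1 can give quite different memories, as they do when (1) is nearly tight. The next section treats a case in which noise limits memory and the two bounds agree closely.

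## 4 Shannon Capacity and the Limit of Randomization

I now give each state variable its own shock. The law of motion can still make every variable depend on all the others.

**Assumption 1.** *The shocks are independent: $X=[0,1]^d$ and $w(t|x)=\prod_{i=1}^dw_i(t_i|x_i)$, where each conditional density $w_i$ is continuous on $[0,1]^2$ and satisfies $|\log w_i|\leq L$.*

**Definition 5.** *Draw $x_i$ from a distribution $\pi$ on $[0,1]$, and draw $t_i$ from $w_i(\cdot|x_i)$. Let $q_\pi$ be the marginal density of $t_i$, and let $I_i\equiv\log\big(w_i(t_i|x_i)/q_\pi(t_i)\big)$. The* capacity *of the $i$th variable is $C_i\equiv\max_\pi\mathrm E(I_i)$. Its* dispersion *is the least value of $\mathrm{Var}(I_i)$ among the maximizers. The* total capacity *is $C\equiv\sum_iC_i$.*

These are the standard quantities of channel coding (Shannon, 1948; Polyanskiy et al., 2010).

**Proposition 4.** *Impose Assumption 1, and let $z\equiv\log(H/\epsilon)$. There is a constant $c$, depending only on $k$ and $L$, such that*

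$$\log N\leq C+c\big(\sqrt{Cz}+z\big).$$

*If $H\geq3C$, then also $\log N\geq C-c\big(\sqrt{Cz}+z\big)$.*

**Corollary 1.** *Fix $k$ and $L$, and consider shock laws indexed by $d$ that satisfy Assumption 1. Their complexity is bounded by a polynomial in $d$, $H$, and $1/\epsilon$ if and only if $C=O(\log d)$. In that case the algorithm of Proposition 2 succeeds in polynomially many operations.*

**Proposition 5.** *Impose Assumption 1, with every $w_i$ equal to one fixed density that has capacity $C_1>0$ and dispersion $\sigma^2$. Fix $k$, and let $d\to\infty$ with $H\geq3C_1d$ and with $H/\epsilon$ bounded by a polynomial in $d$. Then $\sigma>0$ and*

$$\log N=C_1d-(1+o(1))\,\sigma\sqrt{d\log d}.$$

Under Assumption 1, then, Bray's budget of $O(\log d)$ bits is the exact limit of polynomial cost for all randomized algorithms. Beyond that budget, the cost at long horizons is $e^{C}$ to first order in the exponent, however the capacity is divided among the variables.

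For example, let $w_i(t_i|x_i)=1+d^{-1/4}(2x_i-1)(t_i-1/2)$. Every variable becomes uniform as $d$ grows. But each has capacity of order $d^{-1/2}$, so $\log N$ has order $\sqrt d$ when $H=d$ and $\epsilon$ is fixed.

The second term of Proposition 5 reflects a balance between grids and trees. A code whose log size is $\sigma\sqrt{d\log d}$ below capacity is misread with probability about $d^{-1/2}$. A branch of the tree therefore falls back onto the corresponding grid after about $\sqrt d$ periods. With a much smaller grid, the deeper trees would cost more than the grid saves.

## Proofs

**Lemma 1.** *(a) $\theta$ is nonincreasing.*

*(b) Suppose a list is built by successively appending densities $p=w(\cdot|x)$ that satisfy $\int(p-\nu)_+>\theta(n)$, where $\nu$ is the pointwise maximum of the densities already listed. Then the list has fewer than $n$ members.*

*(c) If $y\geq0$, $\eta>0$, and $\theta(n)\leq1-\eta$ for all $n\geq e^y$, then $m(\delta)\log k\leq y+\eta^{-1}\log(k)\log(1/\delta)$.*

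*Proof.* For (a), note that $\theta(n)$ is the supremum of $n^{-1}\sum_i\int_{D_i}w(t|x_i)\,dt$ over points $x_i$ and partitions $\{D_i\}$. Dropping the smallest term and merging its cell into another does not lower the average.

Part (b) is the greedy argument of Feinstein (1954). Each new member raises $\int\nu$ by more than $\theta(n)$, so $n$ members would contradict Definition 1.

For (c), at least $m(\delta)-y/\log k$ of the factors in Definition 2 are at most $e^{-\eta}$. □

*Proposition 1 Proof (lower bound).* Hiding a reward at a leaf of a tree is the idea behind the lower bound of Kearns et al. (2002). The work here is to fit such a tree through an arbitrary shock law, when the state contains no clock.

Let $m\equiv m(10\epsilon)$. By (1), it suffices to show that

$$N\geq\epsilon^2k^{m-1}/(m+1)^2.\tag{2}$$

Let $b$ be the least integer with $k^b\geq(m+1)^2/\epsilon$, and let $T\equiv m-b$. Distinguishing $u\equiv0$ from $u\equiv1$ takes one inspection, so $N\geq1$. This proves (2) when $T\leq0$. Assume now that $T\geq1$.

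For $j=1,\dots,T$, let $n_j\equiv k^{j+b}$. Choose $n_j$ points $x_{ji}$, a partition of the cube into cells $D_{ji}$, and cores $D^\circ_{ji}\subseteq D_{ji}$ such that

$$\frac1{n_j}\sum_{i=1}^{n_j}\int_{D^\circ_{ji}}w(t|x_{ji})\,dt\geq e^{-1/(2T)}\theta(n_j).\tag{3}$$

For now, each core can be its whole cell.

A *history* $h$ is a string of actions with length $|h|\in\{1,\dots,T\}$. Give each history an independent uniform index in $\{1,\dots,n_{|h|}\}$. Write $x_h$, $D_h$, and $D_h^\circ$ for the corresponding point, cell, and core. Define

$$E_h\equiv D_h^\circ\setminus\bigcup_{h'\neq h}D_{h'},\qquad E_\emptyset\equiv\{s_0\}.$$

Let $\Omega$ be the event that $s_0$ lies in no $D_h$. On $\Omega$, all of these sets are disjoint.

For a history $h$ of length $T$ with prefixes $h_1,\dots,h_T$, put

$$P_h\equiv\mathbb 1_\Omega\prod_{j=1}^T\int_{E_{h_j}}w(t|x_{h_j})\,dt.$$

Given the indices, draw $t_j$ from $w(\cdot|x_{h_j})$, independently across $j$. Then $\mathrm E(P_h)$ is the probability that $\Omega$ occurs and that $t_j\in E_{h_j}$ for all $j$.

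The events $t_j\in D^\circ_{h_j}$ are independent, and (3) bounds their probabilities. For $h'\neq h_j$, the index of $h'$ is independent of $t_j$, so $\Pr(t_j\in D_{h'})=1/n_{|h'|}$. These probabilities sum over $h'$ to at most $Tk^{-b}$, and the same holds with $s_0$ in place of $t_j$. Hence

$$\beta^T\mathrm E(P_h)\geq e^{-1/2}\prod_{j=1}^T\beta\theta(k^{j+b})-T(T+1)k^{-b}\geq10e^{-1/2}\epsilon-\epsilon\geq5\epsilon.$$

Fix indices for which the average of $\beta^TP_h$ over the $k^T$ full histories is at least $5\epsilon$. Then $\Omega$ holds. Since $\beta^TP_h\leq1$, at least $3\epsilon k^T$ of these histories have $\beta^TP_h>2\epsilon$. Call them *good*.

Set $f_a(s)\equiv x_{ha}$ for $s\in E_h$ and $0\leq|h|<T$, and let $f$ be constant elsewhere. The utility $u\equiv0$ gives $V(s_0)=0$. For a good $h$, the utility $\mathbb 1_{E_h}$ gives $V(s_0)>2\epsilon$, because the agent can play the actions in $h$.

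Run a valid algorithm on these two programs with the same random numbers. With probability at least $1/2$ both answers are correct, and so they differ. The run with $u\equiv0$ must then have inspected a point of $E_h$. The sets $E_h$ are disjoint, so summing over good histories gives $N\geq\frac32\epsilon k^{m-b}$. Since $k^b<k(m+1)^2/\epsilon$, this proves (2).

For the Lipschitz claim, I pad the cells using the exponential shifts of Miller et al. (2013). Let

$$\zeta\equiv\frac1{4T},\qquad\mu\equiv\frac{\zeta}{2(1+m\log k)},\qquad r\equiv\frac{\zeta\mu}{4\Lambda}.$$

For each $j$, choose points $x_{ji}$ that attain $\theta(n_j)$ up to a factor of $e^{-\zeta}$. Draw independent exponential variables $\xi_i$ with mean $\mu$. Let $D_{ji}$ be the set where $i$ maximizes $\log w(t|x_{ji})+\xi_i$, with ties going to the least index. Let $D^\circ_{ji}$ be the set where $i$ wins by more than $2\Lambda r$. Every state within distance $r$ of a core then lies in the corresponding cell.

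Conditioning on the other shifts gives $\Pr(t\in D^\circ_{ji})\geq e^{-2\Lambda r/\mu}\Pr(t\in D_{ji})$. The winner's density at $t$ is at least $e^{-\max_i\xi_i}\max_iw(t|x_{ji})$, and Jensen's inequality gives $\mathrm E(e^{-\max_i\xi_i})\geq e^{-\mu(1+\log n_j)}$. Both exponential factors are at least $e^{-\zeta/2}$. So some realization of the shifts satisfies (3).

With these cores, the sets $E_h$, including $E_\emptyset$, are at least $r$ apart. Thus $f_a$ is $\sqrt d/r$-Lipschitz on the union of the sets where it was specified. Extend it by Kirszbraun's theorem and project onto the cube. Replace $\mathbb 1_{E_h}$ with $(1-2\,\mathrm{dist}(\cdot,E_h)/r)_+$. These utilities are positive on disjoint sets, so the argument is unchanged. Finally, $1/r\leq\Lambda Z^{O(1)}$ by (1). □

The next lemma is a weighted, finite-horizon version of the multilevel recursion of Beck et al. (2023), which builds on Giles (2008). Belomestny (2026a) gives a bound of the same form. I include a proof to fix the constants.

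**Lemma 2.** *Let $K\equiv k^{18}$. Given payoffs $r_{ja}(s)$ and weights $\omega_{ja}(s,t)\in[0,1]$, define $U_{T+1}\equiv0$ and*

$$U_j(s)\equiv\max_a\Big\{r_{ja}(s)+\int\omega_{ja}(s,t)U_{j+1}(t)p_a(t|s)\,dt\Big\},\qquad j=1,\dots,T.$$

*Suppose $|U_j|\leq D$ for all $j$. For each integer $l\geq0$ there is a recursive estimator $\hat U_{jl}(s)$ of $U_j(s)$ with root mean squared error at most $D2^{-l}$. It makes at most $K^{T+1-j}16^l$ calls to itself, counting the first, and no more draws than calls. The states it visits do not depend on $r$ or $\omega$.*

*Proof.* Set $\hat U_{jl}\equiv0$ if $l=0$ or $j=T+1$. Otherwise, let $b$ be the least integer with $4^b\geq19k$, and let $l'\equiv l+b$. For each action $a$ and each $i=1,\dots,l'$, let $Y_{ai}$ be the average of $8^{l'-i}$ independent copies of

$$\omega_{ja}(s,t)\big(\hat U_{j+1,i}(t)-\hat U_{j+1,i-1}(t)\big),\qquad t\sim p_a(\cdot|s).$$

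Use fresh random numbers throughout, and set $\hat U_{jl}(s)\equiv\max_a\{r_{ja}(s)+\sum_iY_{ai}\}$.

Proceed by backward induction on $j$. The mean of $\sum_iY_{ai}$ telescopes, so its bias for the integral is at most $D2^{-l'}$. Each copy has $L^2$ norm at most $3D2^{-i}$. So the variance of $\sum_iY_{ai}$ is at most $\sum_i9D^24^{-i}8^{i-l'}\leq18D^24^{-l'}$. Summing over actions bounds the mean squared error of the maximum by $19kD^24^{-l'}\leq D^24^{-l}$.

The number of calls is at most

$$1+k\sum_{i=1}^{l'}8^{l'-i}K^{T-j}(16^i+16^{i-1})\leq3k\,16^bK^{T-j}16^l.$$

Since $k\geq2$, we have $3k16^b\leq3k(76k)^2\leq k^{18}$. □

Both algorithms use the following construction. Fix a depth $T\geq1$, an odd integer $J$, and thresholds $\tau_1,\dots,\tau_T\in(0,1/\beta]$ such that

$$\prod_{j=1}^T\beta\tau_j\leq\frac{\epsilon}{2H^2}.\tag{4}$$

Let $\zeta\equiv\epsilon/(12TH^3)$, $B\equiv\lceil J/\zeta^2\rceil$, and $l\equiv\lceil\log_2(10/\zeta)\rceil$. Define an error allowance $\psi_j$ for each level by

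$$\Delta_j\equiv\prod_{i=j+1}^T\beta\tau_i,\qquad\psi_1\equiv H^2\Delta_0,\qquad\psi_{j+1}\equiv\psi_j+H\Delta_j.$$

Then $\psi_1\leq\epsilon/2$ and $H\leq\psi_{T+1}\leq1+TH$. Since $\beta\tau_i\Delta_i=\Delta_{i-1}$ and $1+\beta H=H$,

$$\beta\Big(\psi_1+\sum_{i=1}^j\tau_i(\psi_{i+1}-\psi_i)\Big)=\psi_j,\qquad j=1,\dots,T.\tag{5}$$

**Definition 6.** *A* table *has three parts at each level $i=1,\dots,T$: a finite list $\mathcal L_i$ of densities, a grid $G_i$ with $B$ points for each listed density, and a stored value $v(y)\in[0,H]$ for each grid point $y$. The table is* $\chi$-accurate *if $|v(y)-V(y)|\leq\chi+\psi_i$ for all $i$ and all $y\in G_i$.*

Given a table, let $\nu_i$ be the pointwise maximum of the densities in $\mathcal L_1,\dots,\mathcal L_i$, with $\nu_0\equiv0$. Let $g_i$ be the sum of the densities in $\mathcal L_i$. For a pair $(s,a)$ with density $p=p_a(\cdot|s)$, define

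$$\phi_i\equiv\min(p,\nu_i)-\min(p,\nu_{i-1}),\qquad z_i\equiv\int(p-\nu_i)_+,\qquad S_i(F)\equiv\frac1B\sum_{y\in G_i}\frac{\phi_i(y)}{g_i(y)}F(y).$$

Thus $\phi_i$ is the slice of $p$ assigned to the $i$th grid, and $S_i(F)$ is the usual mixture importance sampling estimate of $\int\phi_iF$. We have $0\leq\phi_i\leq g_i$, $z_0=1$, and $\int\phi_i=z_{i-1}-z_i$.

**Definition 7.** *The pair $(s,a)$ is* covered *if $z_i\leq\tau_i$ for all $i=1,\dots,T$. It is* well sampled *if $|S_i(F)-\int\phi_iF|\leq\zeta$ for all such $i$ and for both $F=1$ and $F=V/H$.*

The table's *level-$j$ estimate* of $V(s)$ is the median of $J$ independent copies of $\hat U_{jl}(s)$, projected onto $[0,H]$. The payoffs and weights used at each stage of that recursion are

$$r_{ja}(s)\equiv u_a(s)+\beta\sum_{i\leq j}S_i(v),\qquad\omega_{ja}(s,t)\equiv\beta\,\frac{(p_a(t|s)-\nu_j(t))_+}{p_a(t|s)}.$$

The estimate *visits* a pair if it uses that pair's payoff.

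**Lemma 3.** *(a) Fix the lists and a pair. If the grid points are independent, with $B$ drawn from each listed density, then the pair is well sampled except with probability at most $4Te^{-J/3}$.*

*(b) Fix a $\chi$-accurate table with $0\leq\chi\leq H$, a state $s$, and a level $j$. With probability at least $1-e^{-J/8}$, the level-$j$ estimate either visits a pair that is not both covered and well sampled, or lies within $\beta\chi+\epsilon/(4H)+\psi_j$ of $V(s)$.*

*Proof.* For (a), $BS_i(F)$ is a sum of independent variables in $[0,1]$ with mean $B\int\phi_iF\leq B$. By Bernstein's inequality, it deviates from its mean by more than $B\zeta$ with probability at most $2e^{-B\zeta^2/3}$. Sum over $i$ and $F$.

For (b), modify the recursion at every pair that is not both covered and well sampled. At such a pair, set the payoff to $Q_a(s)$ and the weight to zero. With the same random numbers, the modified and actual estimates coincide unless such a pair is visited. It therefore suffices to bound the error of the modified estimate.

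Let $U_j$ be the exact values of the modified recursion. I claim that, at every state,

$$|U_j-V|\leq\beta\chi+\psi_j+2T\zeta H^2.\tag{6}$$

This holds for $j=T+1$ because $\psi_{T+1}\geq H$. Suppose it holds for $j+1$. A modified pair's term in the maximum equals $Q_a(s)$ exactly. For any other pair, we have $|v-V|\leq\min(H,\chi+\psi_i)$ on $G_i$, so

$$\Big|S_i(v)-\int\phi_iV\Big|\leq(z_{i-1}-z_i)(\chi+\psi_i)+2\zeta H.$$

Because $p=\sum_{i\leq j}\phi_i+(p-\nu_j)_+$, that pair's term differs from $Q_a(s)$ by at most

$$\beta\sum_{i\leq j}(z_{i-1}-z_i)(\chi+\psi_i)+2T\zeta H+\beta z_j\big(\chi+\psi_{j+1}+2T\zeta H^2\big).$$

Summation by parts bounds this by

$$\beta\chi+2T\zeta H^2+\beta\Big(\psi_1+\sum_{i\leq j}z_i(\psi_{i+1}-\psi_i)\Big).$$

The pair is covered, so (5) completes the proof of (6).

By (6), $|U_j|\leq5TH$. Lemma 2 and Markov's inequality then put each copy of $\hat U_{jl}(s)$ within $T\zeta H$ of $U_j(s)$ with probability at least $3/4$. By Hoeffding's inequality, the median is this close except with probability $e^{-J/8}$. The result follows because $3T\zeta H^2=\epsilon/(4H)$, and because projection onto $[0,H]$ cannot increase the distance to $V(s)$. □

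Both algorithms run for $R\equiv\lceil H\log(4H/\epsilon)\rceil$ rounds. Define $\chi_0\equiv H$ and $\chi_\rho\equiv\beta\chi_{\rho-1}+\epsilon/(4H)$. Then $\chi_\rho\leq H$ for all $\rho$, and

$$\chi_R+\psi_1\leq\beta^RH+\epsilon/4+\epsilon/2\leq\epsilon.\tag{7}$$

*Proposition 1 Proof (upper bound).* Let $m\equiv m((\epsilon/H)^{36})$, $T\equiv\lceil(m+1)/18\rceil$, and $\tau_j\equiv\theta(K^j)$. By Lemma 1(a),

$$\Big(\prod_{j=1}^T\beta\tau_j\Big)^{18}\leq\prod_{i=1}^{18T}\beta\theta(k^i)<(\epsilon/H)^{36},$$

so (4) holds. Build each $\mathcal L_j$ as in Lemma 1(b), with $n=K^j$, until no density can be appended. Then $|\mathcal L_j|<K^j$, and every pair is covered whatever $f$ is. This step requires no inspections.

Form tables $0,\dots,R-1$ with these lists and with independently drawn grids. Table $0$ stores zeros. For $\rho\geq1$, table $\rho$ stores at each level-$j$ grid point the level-$j$ estimate given by table $\rho-1$. In round $R$, return the level-1 estimate of $V(s_0)$ given by table $R-1$.

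By Lemma 2, the number of inspections is at most

$$R\sum_{j=1}^TK^jB\cdot JK^{T+1-j}16^l=RTBJ16^lK^{T+1}\leq J^2Z^{O(1)}k^m.\tag{8}$$

The last step uses (1) and $K^{T+1}\leq k^{m+36}$.

The pairs visited in round $\rho$ are independent of the grid of table $\rho-1$, because visits do not depend on payoffs. So Lemma 3(a) applies to each of them. Lemma 3(b) applies to each estimate, conditional on its starting point and on table $\rho-1$, whenever that table is $\chi_{\rho-1}$-accurate. If none of the failures in Lemma 3 occurs, then by induction table $\rho$ is $\chi_\rho$-accurate. The answer is then within $\epsilon$, by (7).

The probability of any failure is at most $J^2Z^{O(1)}k^me^{-J/8}$. Since $m\log k\leq Z^{O(1)}$, some odd $J\leq Z^{O(1)}$ makes this at most $1/4$. Substituting it into (8) gives the bound. □

*Proposition 2 Proof.* The algorithm runs *trials* indexed by integers $i\geq0$ and $T\geq1$, in increasing order of $i+18T$. It returns the answer of the first trial that does not abort.

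In trial $(i,T)$, set

$$n\equiv k^i,\qquad\tau\equiv\frac1\beta\Big(\frac{\epsilon}{2H^2}\Big)^{1/T},\qquad\xi\equiv\frac{\tau(1-2^{-1/T})}2\geq\frac{\epsilon}{8TH^2}.$$

Let every threshold equal $\tau$, so that (4) holds. The tables $0,\dots,R-1$ start empty, and only their first levels are ever filled. A pair is therefore covered exactly when $z_1\leq\tau$.

To *test* a pair with density $p$, estimate $z_1$ by averaging $(1-\nu_1(t)/p(t))_+$ over $\lceil J/\xi^2\rceil$ fresh draws from $p$. *Flag* the pair if the average exceeds $\tau-\xi$.

The trial returns $\mathrm{Value}(s_0,R)$, where $\mathrm{Value}(s,0)\equiv0$ and, for $\rho\geq1$, $\mathrm{Value}(s,\rho)$ repeats the following *attempt*:

1. Compute the level-1 estimate of $V(s)$ from table $\rho-1$, and test every visited pair.
2. If no pair is flagged, return the estimate.
3. Otherwise, append the density of the first flagged pair to the list of table $\rho-1$. Abort the trial if this list now has $n$ members. If it has fewer, draw $B$ new grid points from the new density, and store $\mathrm{Value}(y,\rho-1)$ at each new point $y$.

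I first bound the cost of a trial. For each $\rho$, at most $nB$ attempts end in step 2 and at most $n$ end in step 3. By Lemma 2, the trial makes at most $(JTZ)^{O(1)}k^{i+18T}$ draws and utility evaluations. Each draw is compared with at most $n$ listed densities, and each visited pair with at most $nB$ grid points. Keeping $\nu_1$ and $g_1$ up to date on the grids takes $O(Rn^2B)$ operations. So the trial takes at most $(JTZ)^{O(1)}k^{2i+18T}$ operations.

Next I bound the probability of failure. Give each round its own random numbers for estimates and tests, and give each table its own random numbers for grid points. Stored values affect neither visits nor flags. Hence the sequence of lists and visited pairs in round $\rho$ is an initial segment of the sequence that would arise if all lower rounds were skipped. (A lower round can cut it short by aborting.) The longer sequence is independent of the random numbers that generate the grid of table $\rho-1$. Conditional on it, Lemma 3(a) applies to every visited pair, with the list in force at the time of the visit.

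Table $\rho-1$ does not change during step 1. So Lemma 3(b) applies to each attempt, conditional on the past, whenever that table is $\chi_{\rho-1}$-accurate. By Hoeffding's inequality, each test errs by more than $\xi$ with conditional probability at most $2e^{-2J}$. A union bound now shows that some odd $J\leq(ZT(i+1))^{O(1)}$ makes the probability of any of these failures at most $2^{-i-T-3}$. Over all trials, these probabilities sum to $1/4$.

Suppose no failure occurs. An attempt that returns has then visited only covered and well-sampled pairs. By induction on $\rho$, every value returned in round $\rho$ is within $\chi_\rho+\psi_1$ of the truth. By (7), any trial that does not abort is accurate.

Moreover, each flagged pair has $z_1>\tau-2\xi=\beta^{-1}(\epsilon/(4H^2))^{1/T}$. By Lemma 1(b), the trial cannot abort if

$$(\beta\theta(k^i))^T\leq(\epsilon/H)^2.\tag{9}$$

Given $\gamma\in(0,1]$, let $m\equiv m((\epsilon/H)^{36/\gamma})$. Lemma 1(a) gives $(\beta\theta(k^{m+1}))^{m+1}<(\epsilon/H)^{36/\gamma}$. So (9) holds for $i=m+1$ and $T=\lceil\gamma(m+1)/18\rceil$, and these satisfy $i+18T\leq(1+\gamma)m+20$.

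The algorithm therefore runs only trials with $i+18T\leq\ell+20$. There are at most $(\ell+21)^2$ of these, and $\ell\leq Z^{O(1)}$ by (1). Summing their costs completes the proof. □

*Proposition 3 Proof.* Only the first coordinate will matter, so take $d=1$. Let $n\equiv2^b$, and stop the algorithm after $q$ calls.

Divide $[0,1/2)$ into $2n-1$ known intervals, one for each action string of length at most $b$. The interval of the empty string contains $0$. For $|h|<b$, action $a$ moves the state from interval $h$ to a uniform point of interval $ha$. Call the $n$ intervals with $|h|=b$ *leaves*.

Divide $[1/2,1]$ into $M^2$ equal cells, where $M$ is large. A *label* consists of a class in $\{0,\dots,b\}$ and an index in $\{1,\dots,n\}$. Assign disjoint sets of $M$ cells to the labels, uniformly at random. Unlabeled cells lead to a uniform point of the interval of the empty string.

A *slot* is a leaf or a labeled cell, together with an action. Each slot leads to the uniform distribution on the cells of one label. The index of that label is uniform and independent across slots. The program thus has at most $(b+3)n$ distinct transition densities. It has two versions:

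- In the *null* version, every slot leads to class $0$, and $u\equiv0$.
- In the *planted* version, a leaf and actions $c_1,\dots,c_b$ are chosen uniformly. Action $c_1$ at that leaf leads to class $1$. For $1\leq j<b$, action $c_{j+1}$ in a cell of class $j$ leads to class $j+1$. All other slots lead to class $0$. Utility is one on class $b$ and zero elsewhere.

The null value is zero, and the planted value is at least $\beta^{2b}\geq1/2$.

As $M\to\infty$, the probability that a draw lands in a previously seen cell tends to zero. So does the probability that the algorithm names a labeled cell it has not drawn. Outside these events, symmetry makes each draw from a slot uniform on the unseen cells, whatever its label. All labels also have the same measure.

Up to an event of vanishing probability, the algorithm can therefore be simulated in a game with three moves. It can draw from a known slot, which creates a cell with two new slots. It can read the utility of a drawn cell. And it can *compare* two known slots, learning whether they lead to the same label. A comparison answers a density evaluation, because a drawn cell has the label of the slot that produced it.

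Each known slot has an address, which consists of a leaf and the string of actions leading from it. Call the slot *special* if its address is the planted leaf followed by $c_1,\dots,c_j$, for some $1\leq j\leq b$. Play both versions with the same indices and the same random numbers. The plays agree unless the null play does one of two things. Either it draws from a special slot with $j=b$, or it *matches* a special slot, meaning that it compares that slot with a different one and receives the answer yes.

Consider, in the null play, an unmatched slot that has been compared at most $n/2$ times. Given the play so far and all other indices, its index is uniform on at least $n/2$ values. So its next comparison matches it with probability at most $2/n$. Each comparison involves two slots, so on average at most $4q/n$ slots are matched in this way. At most $4q/n$ slots are compared more than $n/2$ times. The expected number of matched slots is thus at most $8q/n$.

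The null play is independent of the planted leaf and actions. A given slot is special with probability at most $1/n$, and it is special with $j=b$ with probability at most $1/n^2$. The plays therefore differ with probability at most $9q/n^2$. A valid algorithm makes them differ with probability at least $1/2-o(1)$. Letting $M\to\infty$ gives $q\geq n^2/18$. □

*Proposition 4 Proof.* With independent shocks, the mutual information between $x$ and $t$ is at most $C$ under any distribution of $x$. Fano's inequality therefore gives $\theta(n)\log n\leq C'\equiv C+\log2$ (see Cover and Thomas, 2006, Chapter 7). For $\delta<1$, let $Y\equiv\log(k)\log(1/\delta)$. Apply Lemma 1(c) with $y=C'+\sqrt{C'Y}$ and $\eta=1-C'/y$. This yields

$$m(\delta)\log k\leq\big(\sqrt{C'}+\sqrt Y\big)^2.\tag{10}$$

The upper bound follows from (10) and Proposition 1.

For the lower bound, assume $C>0$, since otherwise there is nothing to prove. I use Shannon's random coding argument. Draw $n$ independent points, each with independent coordinates from the maximizing distributions of Definition 5. Pick one of them, $x$, draw $t$ from $w(\cdot|x)$, and let $I\equiv\sum_iI_i$. Given $x$ and $t$, Markov's inequality shows that another of the points has likelihood at least $w(t|x)$ with probability at most $e^{-I}$. So for every $\lambda\in(0,1]$,

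$$1-\theta(n)\leq\mathrm E\big(\min(1,ne^{-I})\big)\leq n^\lambda\mathrm E(e^{-\lambda I}).$$

Define

$$y_\lambda\equiv-\lambda^{-1}\log\mathrm E(e^{-\lambda I})-\lambda^{-1}\log(4/\lambda).$$

Jensen's inequality gives $y_\lambda\leq C$. Suppose $y_\lambda\geq0$, and let $m_0\equiv\lfloor y_\lambda/\log k\rfloor$. Since $1-k^{-\lambda}\geq\lambda/2$,

$$\sum_{j=1}^{m_0}\big(1-\theta(k^j)\big)\leq\frac2\lambda e^{\lambda y_\lambda}\mathrm E(e^{-\lambda I})=\frac12.$$

Also, $H\geq3C$ gives $\beta^{m_0}\geq1-m_0/H\geq1/2$. Hence $m(10\epsilon)\geq m(1/4)\geq m_0$, and Proposition 1 yields

$$\log N\geq y_\lambda-O(\log Z).\tag{11}$$

This inequality is trivial when $y_\lambda<0$.

It remains to bound $y_\lambda$. We have $|I_i|\leq2L$ and $\mathrm E(e^{-I_i})=1$, so

$$C_i=\mathrm E(e^{-I_i}-1+I_i)\geq e^{-2L}\mathrm E(I_i^2)/2.$$

It follows that

$$\mathrm E(e^{-\lambda I_i})\leq1-\lambda C_i+\lambda^2e^{2L}\mathrm E(I_i^2)/2\leq\exp\big(-\lambda C_i+\lambda^2e^{4L}C_i\big).$$

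Take $\lambda\equiv\min(1,\sqrt{z/C})$. Then $\log(4/\lambda)\leq\log(4\sqrt H)\leq z$. Therefore $y_\lambda\geq C-(e^{4L}+1)\sqrt{Cz}-z$, and (11) completes the proof. □

*Corollary 1 Proof.* If $C=O(\log d)$, then (10) bounds $k^{m((\epsilon/H)^{36})}$ by a polynomial in $d$, $H$, and $1/\epsilon$. Now apply Proposition 1, and Proposition 2 with $\gamma=1$.

Conversely, $C\leq2Ld$, so the lower bound of Proposition 4 applies with $H=6Ld+2$ and $\epsilon=1/40$. A polynomial bound on $N$ then gives $C\leq O(\sqrt{C\log d}+\log d)$, which forces $C=O(\log d)$. □

*Proposition 5 Proof.* The proof bounds $\theta$ in the moderate deviation regime of channel coding (compare Altuğ and Wagner, 2014). For $x\in[0,1]$, let $\kappa(x,q)$ be the Kullback-Leibler divergence of $w_1(\cdot|x)$ from the density $q$.

Since $w_1$ is positive and continuous, $\mathrm E(I_1)$ and $\mathrm{Var}(I_1)$ are continuous on the weakly compact set of distributions $\pi$. So the extrema in Definition 5 are attained. I use the standard characterization of capacity (Kemperman, 1974): all maximizing $\pi$ have the same marginal density $q_0$, and $\kappa(x,q_0)\leq C_1$ for every $x$, with equality almost surely under each maximizer.

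Let $v(x)$ be the variance of $\log(w_1(t|x)/q_0(t))$ under $w_1(\cdot|x)$. This function is continuous, and $\sigma^2$ is the minimum of $\int v\,d\pi$ over the maximizers. If $v(x)=0$, then positivity forces $w_1(\cdot|x)=q_0$, so $\kappa(x,q_0)=0<C_1$. Maximizers put no mass on such points. Hence $\sigma>0$.

For the lower bound, use (11) with a maximizer that attains $\sigma^2$ and with $\lambda\equiv\sqrt{\log(d)/(\sigma^2d)}$. The $I_i$ are bounded and i.i.d., so

$$-\lambda^{-1}\log\mathrm E(e^{-\lambda I})=C_1d-\tfrac12\lambda\sigma^2d+O(\lambda^2d)=C_1d-\tfrac12\sigma\sqrt{d\log d}+O(\log d).$$

For large $d$, we also have $\lambda^{-1}\log(4/\lambda)\leq\frac12\sigma\sqrt{d\log d}$. Thus $\log N\geq C_1d-\sigma\sqrt{d\log d}-O(\log d)$.

For the upper bound, fix $\gamma\in(0,1)$, and let $\mathcal F$ be the set of distributions $\pi$ with $\int v\,d\pi\leq(1-\gamma)\sigma^2$. This set is compact and contains no maximizer. For each $\pi\in\mathcal F$, the map $\pi'\mapsto\int\kappa(x,q_\pi)\,\pi'(dx)$ is continuous, and it is below $C_1$ at $\pi'=\pi$. By compactness, there are $\zeta>0$ and finitely many positive continuous densities $q_1,\dots,q_r$ such that every $\pi\in\mathcal F$ satisfies $\int\kappa(x,q_j)\,\pi(dx)\leq C_1-\zeta$ for some $j\geq1$.

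Define

$$y\equiv C_1d-(1-\gamma)\sigma\sqrt{d\log d},\qquad\nu(t)\equiv e^y\sum_{j=0}^r\prod_{i=1}^dq_j(t_i).$$

For every $x\in[0,1]^d$ and every $j$, with $t$ drawn from $w(\cdot|x)$,

$$\int\min(w(\cdot|x),\nu)\geq\Pr\Big(\sum_{i=1}^d\log\frac{w_1(t_i|x_i)}{q_j(t_i)}\leq y\Big).\tag{12}$$

The summands are independent and uniformly bounded. There are two cases.

If the empirical distribution of $x_1,\dots,x_d$ lies in $\mathcal F$, then for some $j$ the sum has mean at most $(C_1-\zeta)d$. By Chebyshev's inequality, the probability in (12) tends to one, uniformly over such $x$.

Otherwise take $j=0$. The sum then has mean at most $C_1d$ and variance at least $(1-\gamma)\sigma^2d$. By the Berry-Esseen theorem, the probability in (12) is at least $\Phi(-\sqrt{(1-\gamma)\log d})-O(d^{-1/2})$, where $\Phi$ is the standard normal distribution function. This is $d^{-(1-\gamma)/2-o(1)}$.

So for large $d$, the left side of (12) is at least $2\eta$ for all $x$, where $\eta\equiv d^{-1/2+\gamma/4}$. The maximum of any $n$ densities is at most $\nu$ plus the sum of their excesses over $\nu$. Hence

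$$\theta(n)\leq(r+1)e^y/n+1-2\eta,$$

which is at most $1-\eta$ when $n\geq(r+1)e^y/\eta$. Lemma 1(c) and Proposition 1 now give

$$\log N\leq y+O(\eta^{-1}\log d)=C_1d-(1-\gamma)\sigma\sqrt{d\log d}+o(\sqrt d).$$

Since $\gamma$ was arbitrary, the result follows. □
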